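# Nonparametric regression from completed sales: missing current status data with an unknown predictor density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under missing current status censoring, the predictor and the monitoring time are recorded only if the event has not yet occurred. A seller who records only completed sales has such data. Existing minimax theory requires either a known design density or an extra sample from the design. We study the case where the conditional density of the monitoring time is known and the predictor density is not. Both densities are bounded above and away from zero, and the restricted regression is a Sobolev function bounded away from zero. We find the minimax mean integrated squared error, up to constants, for every bound on the marginal left tail of the lifetime and every extra sample size from zero to $n$. With no extra sample and a tail bound $t^\rho$, the rate has an elbow at $\rho=1/2$. Whenever the risk decays polynomially, one can adapt to the tail or to the smoothness without loss of rate. Adapting to both can cost a power of $n$. A sharp local constant is obtained when the lifetime has a known positive lower bound or the extra sample size is proportional to $n$.

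**Keywords and phrases:** Adaptation, Binary choice, Left tail, Minimax risk, Missing data, Survival analysis.

## 1. Introduction

Let $T\ge0$ be a lifetime, let $X$ be a predictor with density $p$ on $[0,1]$, and set $S(t|x):=\mathbb P(T>t|X=x)$. We wish to estimate the restricted regression

$$\mu(x):=\int_0^1S(t|x)\,dt=\mathbb E\{\min(T,1)|X=x\}\tag{1.1}$$

under the mean integrated squared error (MISE). The lifetime is only compared with a monitoring time $Z\in[0,1]$. Set $\Delta':=I(T>Z)$. Under missing current status censoring (MCSC) we observe $n$ independent copies of $(\Delta'X,\Delta'Z,\Delta')$. In the leading example, $T$ is what a customer is willing to pay and $Z$ is the price. A sale leaves a record of the buyer and the price, while a refusal is only counted.

Efromovich [10] developed sharp minimax theory for this regression. When the joint density of $(X,Z)$ is known, a regression of Sobolev smoothness $\alpha$ is estimable at the classical rate $n^{-2\alpha/(2\alpha+1)}$. When that density is unknown, he supplements the data by an extra sample of size $n$ from $(X,Z)$.

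A seller is often in neither position. She sets the prices, so she knows the conditional density $f(z|x)$ of $Z$ given $X$. She learns nothing about the customers who walk away, so she does not know $p$. How accurately can she estimate $\mu$ from her sales, and what does an extra sample add?

The recorded pairs have subdensity $f(z|x)G(x,z)$, where $G:=pS$. If $\mathbb P(T=0)=0$, then

$$p(x)=G(x,0+),\qquad \mu(x)=\frac{\int_0^1G(x,t)\,dt}{G(x,0+)}.\tag{1.2}$$

Thus $\mu$ is identified, because buyers at very low prices are almost a random sample of customers. We quantify "almost" by a bound on the *marginal* left tail,

$$\mathbb P(T<t)\le H(t),\qquad 0\le t\le1/2.\tag{1.3}$$

This tail is itself identified, since $\int_0^1G(x,t)dx=\mathbb P(T>t)$. The bound allows $p$ and $S$ to be arbitrarily irregular in $x$. Only the estimand is assumed smooth.

Under the boundedness conditions of Section 2, we determine the order of the minimax MISE for every $H$ and every extra sample size $N\le n$. For $H(t)=t^\rho$ and $N=0$, it is $n^{-2/(2+1/\alpha+1/\rho)}$ if $\rho>1/2$. Different formulas hold at and below $\rho=1/2$. We also find that adaptation, which is free in [10], can be costly here. The classes with $(\alpha,\rho)=(1,3)$ and $(3,1)$ each have the rate $n^{-3/5}$, while their union has the slower rate $n^{-4/7}$.

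The closest earlier work concerns identity (1.2). For uniform $Z$ it is the basic identity of line transect sampling [3] and of current duration analysis [13]. Chen [5] used it with a covariate and bivariate kernel smoothing. Without a covariate it leads to estimating a decreasing density at zero [14,20]. The rate above for $\rho>1/2$ is the one a bivariate smoothing calculation suggests when the tail is bounded for *each* $x$. We are not aware of earlier minimax results under the marginal condition (1.3). Supplementary samples of covariates are studied in [12,15], willingness to pay with complete records in [17], and distribution estimation for MCSC in [9].

Our proofs borrow one-sided inference [7], the thresholds and sparse priors of normal means theory [1,8], calibration weighting [6], and Lepski's method [16]. For linear functionals, it is known that a union of classes can be harder than each of them [4].

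The paper is organized as follows. Section 2 presents the lower bound, and Section 3 an estimator that attains it. Adaptation is studied in Section 4 and the sharp constant in Section 5. Section 6 concludes, and the Appendix contains the proofs.

We use the following notation. The $L_2[0,1]$ norm is $\|\cdot\|$, and $\varphi_0=1$, $\varphi_j(x)=2^{1/2}\cos(\pi jx)$ is the cosine basis. For $\alpha\ge1$,

$$\mathcal S(\alpha,Q):=\Big\{\sum_j\theta_j\varphi_j:\ \sum_j[1+(\pi j)^{2\alpha}]\theta_j^2\le Q\Big\}.$$

For a class $\mathcal F$ of pairs $(p,S)$, the minimax MISE is $\mathcal R(\mathcal F):=\inf_{\hat\mu}\sup_{\mathcal F}\mathbb E\|\hat\mu-\mu\|^2$. The letters $c$ and $C$ denote generic positive constants, and $\asymp$ means equality up to constant factors.

## 2. Lower bound for the MISE

**Assumption 2.1.** *Given $X$, the variables $T$ and $Z$ are independent. The density $f$ is known, and $c_0\le f\le1/c_0$ on $[0,1]^2$ for a known $c_0\in(0,1/2]$. The data are $n$ MCSC records and an independent extra sample $X_1^*,\dots,X_N^*$ from $X$, where $0\le N\le n$.*

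A *tail bound* is any nondecreasing $H:[0,1/2]\to[0,1]$ with $H(0)=0$. It may be discontinuous and may depend on $n$.

**Assumption 2.2.** *For some $\alpha\ge1$, $Q\ge1$ and tail bound $H$, the pair $(p,S)$ belongs to the class $\mathcal F(\alpha,Q,H)$ defined by (1.3) and*

$$c_0\le p\le1/c_0,\qquad \mu\ge c_0,\qquad \mu\in\mathcal S(\alpha,Q).$$

Let $\mathcal K$ consist of the powers $1,2,4,\dots$ not exceeding $\sqrt n$. Put $n_b:=N+nb$ and $\ell_i:=\ln(eK/i)$. With the convention $1/0=\infty$, define

$$V(K):=\frac1K\sum_{i=1}^K\ \inf_{0\le b\le1/2}\Big\{\Big(\frac{KH(b)}i\Big)^2+\frac{K\ell_i}{n_b}\Big\},\tag{2.1}$$

$$R:=\min_{K\in\mathcal K}\{K^{-2\alpha}+V(K)\}.\tag{2.2}$$

**Theorem 2.1 (Lower bound).** *Under Assumptions 2.1 and 2.2, for $n\ge256$,*

$$\mathcal R(\mathcal F(\alpha,Q,H))\ge cR,$$

*where $c>0$ depends only on $\alpha$ and $c_0$.*

Theorem 3.1 will show that $R$ is the order of the minimax risk. Here are its values in several cases.

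**Corollary 2.1.** *(i) Let $N=0$ and $H(t)=H_\rho(t):=\min(1,Lt^\rho)$ with fixed $L,\rho>0$. Then*

$$R\asymp r_n(\alpha,\rho):=\begin{cases}n^{-2/(2+1/\rho+1/\alpha)},&\rho>1/2,\\[2pt] (\ln^3n/n)^{2\alpha/(4\alpha+1)},&\rho=1/2,\\[2pt] (\ln n/n)^{2/(2+1/\rho+1/(2\alpha\rho))},&\rho<1/2.\end{cases}$$

*(ii) If $H=H_\rho$ with $\rho>1/2$, and $1\le N\le n$, then $R\asymp\min\{r_n(\alpha,\rho),N^{-2\alpha/(2\alpha+1)}\}$.*

*(iii) If $N=0$ and $H(t)=e^{-1/t}$, then $R\asymp(\ln n/n)^{2\alpha/(2\alpha+1)}$.*

*(iv) If $N=0$ and $H(t)=\pi_0I(t>0)$, then $R\asymp(\pi_0^2+1/n)^{2\alpha/(2\alpha+1)}$, uniformly in $\pi_0\in[0,1]$.*

The elbow reflects a change in the least favorable configuration. For $\rho>1/2$, the customers who refuse low prices are spread over the range of $X$. For $\rho<1/2$, they occupy one short interval of unknown location. At $\rho=1/2$, all intermediate configurations contribute.

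Part (ii) gives the value of an extra sample. If $\alpha=2$ and $\rho=1$, sales alone give the rate $n^{-4/7}$, and an extra sample improves it only when $N\gg n^{5/7}$. Part (iv) covers a fraction $\pi_0$ of customers who may refuse every price.

## 3. Estimation

### 3.1. Heuristic

Set $\omega_l:=\Delta_l'/f(Z_l|X_l)$, which is zero for a refusal. For a function $\phi$ and a price window $[0,b)$ with $n_b>0$, introduce

$$\hat A(\phi):=\frac1n\sum_{l=1}^n\omega_l\phi(X_l),\qquad \hat B_b(\phi):=\frac1{n_b}\Big[\sum_{l=1}^n\omega_lI(Z_l<b)\phi(X_l)+\sum_{l=1}^N\phi(X_l^*)\Big].$$

Then $\mathbb E\hat A(\phi)=\int\phi p\mu$. With $\beta_b(x):=(n/n_b)\,p(x)\int_0^b[1-S(t|x)]dt$, we also have

$$\mathbb E\hat B_b(\phi)=\int\phi\,(p-\beta_b),\qquad \beta_b\ge0,\qquad\int\beta_b\le H(b).\tag{3.1}$$

So $\hat B_b$ estimates the law of $X$ with a bias of known sign. The bias is small in $L_1$, but it may concentrate where we cannot predict.

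Divide $[0,1]$ into $K$ equal cells. The $i$th largest bias of a histogram height is at most $KH(b)/i$. The $i$th largest stochastic error is of order $(K\ell_i/n_b)^{1/2}$. Formula (2.1) chooses the best window separately for each rank $i$. Our first step attains this balance without knowing which cell has which rank. Our second step finds a smooth $g$ such that the buyers, reweighted by $1/g$, reproduce the estimated histogram.

### 3.2. The estimator

Fix $K\in\mathcal K$, a number $\lambda\ge2$ and a finite set $\mathcal B$ of windows. Denote the cells by $U_1,\dots,U_K$. For $v\in\mathbb R^K$, let $|v|^2:=K^{-1}\sum v_k^2$, and let $v^{[i]}$ be the average of the $i$ largest entries of $v$. Set

$$Y_b:=\big(K\hat B_b(I_{U_k})\big)_{k\le K},\qquad \tau(b,i):=\frac2{c_0}\Big[\Big(\frac{\lambda K\ell_i}{n_b}\Big)^{1/2}+\frac{\lambda K\ell_i}{n_b}\Big].$$

*Step 1.* Call $\vartheta\in[0,1/c_0]^K$ *feasible* if $(Y_b-\vartheta)^{[i]}\le\tau(b,i)$ for all $b\in\mathcal B$ and $i\le K$. Let $\hat\theta$ be a feasible vector that minimizes

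$$\Phi(\vartheta):=\frac1K\sum_{i=1}^K\min\Big\{c_0^{-2},\ \min_{b\in\mathcal B}\big[(\vartheta-Y_b)^{[i]}+\tau(b,i)\big]_+^2\Big\}.$$

If no vector is feasible, set $\hat\theta=0$.

*Step 2.* Let $\mathcal G_K$ be the set of cosine polynomials $g$ of degree at most $K/(2\pi)$ with $c_0/2\le g\le2$. Put $\Psi(g):=(K\hat A(I_{U_k}/g))_{k\le K}$ and

$$\hat\mu_K:=\arg\min_{g\in\mathcal G_K}|\Psi(g)-\hat\theta|.$$

We use two choices of $\mathcal B$. The *tuned set* contains, for each $i$, one window that attains the $i$th infimum in (2.1) within a factor 2. The *grid* consists of all $j/n\in[0,1/2]$ with integer $j$ and $N+j>0$. It does not depend on $H$.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\lambda\ln(eK)\le n^{1/3}$, and let $n\ge n_0(c_0)$. For either choice of $\mathcal B$, with probability at least $1-2(|\mathcal B|+2)(eK)^{2-\lambda}$,*

$$\|\hat\mu_K-\mu\|^2\le C_1K^{-2\alpha}+C_2\lambda V(K).\tag{3.2}$$

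*Here $C_1$ depends only on $(\alpha,Q,c_0)$, and $C_2$ only on $c_0$.*

**Theorem 3.1 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold. Use the minimizer $K$ in (2.2), the tuned set, and $\lambda=2\alpha+3$. Then $\mathbb E\|\hat\mu_K-\mu\|^2\le CR$ for $n\ge n_0$. Consequently,*

$$\mathcal R(\mathcal F(\alpha,Q,H))\asymp R.$$

*The constants and $n_0$ depend only on $(\alpha,Q,c_0)$, and not on $H$ or $N$.*

## 4. Adaptation

For every $K\in\mathcal K$, compute $\hat\mu_K$ with the grid and $\lambda_K:=2+4\ln n/\ln(eK)$. Surround each estimate by a closed $L_2$ ball.

* **Rule A** knows $(\alpha,Q)$ but not $H$. It uses squared radii $2C_1K^{-2\alpha}$ and intersects the balls in increasing order of $K$.
* **Rule B** knows $H$ but not $(\alpha,Q)$. It uses squared radii $2C_2\lambda_KV(K)$ and intersects the balls in decreasing order of $K$.

Each rule returns a point of its last nonempty intersection, truncated to $[0,1]$.

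**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for all large $n$, each rule has MISE at most $CR\ln n$. If $R\le n^{-\delta}$ for a fixed $\delta>0$, each has MISE at most $C_\delta R$. The constants do not depend on $H$ or $N$.*

Since Rule A does not use $H$, its bound holds with the true tail $H(t)=\mathbb P(T<t)$.

The next theorem shows that, in general, no estimator combines the guarantees of the two rules.

**Theorem 4.2 (Union of two classes).** *Let Assumption 2.1 hold with $N=0$. Fix $Q\ge1$, $1\le\alpha_1\le\alpha_2$ and $\rho_1\ge\rho_2>0$. Set $\mathcal F_k:=\mathcal F(\alpha_k,Q,H_{\rho_k})$ and*

$$\gamma:=1+\frac1{2\alpha_1},\qquad\kappa:=\min\Big\{\gamma\Big(2+\frac1{\rho_1}\Big),\ 2+\frac\gamma{\rho_2}\Big\}.$$

*Then*

$$\mathcal R(\mathcal F_1\cup\mathcal F_2)\asymp r_n(\alpha_1,\rho_1)+r_n(\alpha_2,\rho_2)+n^{-2/\kappa}.$$

For $(\alpha_1,\rho_1)=(1,3)$ and $(\alpha_2,\rho_2)=(3,1)$, the first two terms equal $n^{-3/5}$ and the third equals $n^{-4/7}$. The loss arises because a narrow bump in the apparent regression has two explanations. The regression may be rough, or customers with that value of $X$ may be leaving at very low prices.

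## 5. Sharp constant

The classical rate returns if everybody buys below a known positive price, or if $N$ is proportional to $n$. In these cases we find the exact constant, using local classes as in [10].

**Assumption 5.1.** *Let $a\in[0,1/2]$, $N/n\to\nu$ and $a+\nu>0$. The density $f$ is continuous. The anchor density $p_0$ is continuous, with $c_0<p_0<1/c_0$. The anchor $S_0$ is continuous and positive on $[0,1]^2$ and equals 1 for $t\le a$. Its derivative in $t$ is continuous and negative for $a<t<1$. Its regression satisfies $\mu_0>c_0$ and $\mu_0\in\mathcal S(\alpha,Q_0)$ for some $Q_0$.*

For $Q>0$, let $\mathcal F_n$ consist of the pairs $(p,S)$ with $S(t|x)=1$ for $t<a$ and

$$|p-p_0|\le1/\ln n,\qquad|S-S_0|\le1/\ln n,\qquad\mu-\mu_0\in\mathcal S(\alpha,Q).$$

Put $w(x):=\nu+\int_0^af(t|x)dt$ and

$$D(x):=\int_a^1\frac{S_0(t|x)}{f(t|x)}dt+\frac{(\mu_0(x)-a)^2}{w(x)},\qquad d:=\int_0^1\frac{D(x)}{p_0(x)}dx.\tag{5.1}$$

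**Theorem 5.1.** *Under Assumptions 2.1 and 5.1,*

$$\mathcal R(\mathcal F_n)=P(\alpha,Q)\,(d/n)^{2\alpha/(2\alpha+1)}(1+o(1)),$$

*where $P(\alpha,Q):=[\alpha/(\pi(\alpha+1))]^{2\alpha/(2\alpha+1)}[(2\alpha+1)Q]^{1/(2\alpha+1)}$ is Pinsker's constant [18].*

With uniform prices and no extra sample, $D=\mu_0(\mu_0-a)/a$.

**Remark 5.1.** For $a=0$ we get $d=d_*+\nu^{-1}\int\mu_0^2/p_0$, where $d_*$ is the known-design coefficient of difficulty in [10]. Theorem 4.1 of [10] asserts that $d_*$ is attained with $N=n$ at a fixed unknown design. Theorem 5.1 shows that no estimator does so uniformly over the shrinking neighborhoods above, even when $f$ is known. This is consistent with line (A.106) of [10], which is derived for $N/n\to\infty$.

## 6. Conclusions and further research

1. When the monitoring policy is known, records with small monitoring times can replace an extra sample. Formula (2.2) gives the cost in terms of the marginal left tail.
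2. For polynomial rates, knowledge of either the smoothness or the tail suffices for rate optimality. Knowing neither can change the exponent.
3. Several problems remain open. We have no sharp constant outside the setting of Section 5, and the estimator used there depends on the anchors. The estimator of Section 3 has conservative thresholds, and we have not studied its computation or small-sample behavior. Multivariate predictors, and monitoring densities that vanish at zero, are also of interest.

## Appendix: Proofs

We use the following standard inequalities.

* *Bernstein* [2]. A sum of independent variables in $[0,M]$, with total mean at most $m$, deviates from its mean by more than $\sqrt{2mMx}+Mx/3$ with probability at most $2e^{-x}$.
* *Fano* [19]. If $M\ge4$ laws have pairwise Kullback–Leibler divergences at most $(\ln M)/4$, then every test has average error probability at least $1/4$.
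* *Van Trees* [11]. In a regular model with information matrix $\mathcal I(\theta)$, under a smooth compactly supported prior with information matrix $\mathcal I_0$, the Bayes quadratic risk for $z^\top\theta$ is at least $z^\top(\mathbb E\mathcal I(\theta)+\mathcal I_0)^{-1}z$.

The law of one record consists of the subdensity $fG$ and an atom for refusals. Suppose that $G$ and $G'$ are bounded away from zero on a common support, and that both refusal probabilities are bounded away from zero. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, and applying the Cauchy–Schwarz inequality to the atom, gives for one record

$$\mathrm{KL}\le C\iint(G-G')^2.\tag{A.1}$$

Next, write $V(K)=K^{-1}\sum_iv_K(i/K)$, where

$$v_K(u):=\inf_b\{(H(b)/u)^2+K\ln(e/u)/n_b\}.$$

This function is nonincreasing in $u$. If $u\le u'\le\min(2u,1)$, then $v_K(u')\le v_{2K}(u)\le4v_K(u')$. Taking $u=i/(2K)$ and $u'=\lceil i/2\rceil/K$, and using $n_b\le2n$, we get

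$$K/(2n)\le V(K)\le V(2K)\le4V(K).\tag{A.2}$$

Also, $K^{-1}\sum_i\ell_i\le2$.

Finally, fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. Let $g$ be a linear combination of copies of $\phi$ rescaled to disjoint subintervals of length $h$. Its cosine coefficients satisfy

$$\sum_j(\pi j)^{2\alpha}g_j^2\le Ch^{-2\alpha}\|g\|^2.\tag{A.3}$$

For integer $\alpha$, this holds because the left side is $\|g^{(\alpha)}\|^2$. The general case follows by Hölder's inequality.

**Proof of Theorem 2.1.** Let $K$ be the smallest element of $\mathcal K$ with $V(K)\ge K^{-2\alpha}$. It exists by (A.2), since $n\ge256$. If $K>1$, then $R\le2(K/2)^{-2\alpha}$, and in any case $R\le3$. It therefore suffices to bound the minimax risk below by $cK^{-2\alpha}$.

*Choice of scales.* Put

$$s_i:=\inf_b\max\{KH(b)/i,\ (K\ell_i/n_b)^{1/2}\},\qquad b_i:=\sup\{b\le1/2:\ KH(b)<is_i\}.$$

The $s_i$ are positive and nonincreasing, and $v_K(i/K)\le2s_i^2$. Every $b$ in the set defining $b_i$ satisfies $n_bs_i^2\le K\ell_i$. Hence

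$$n_{b_i}s_i^2\le K\ell_i,\qquad H(t)\ge is_i/K\quad\text{for }b_i<t\le1/2.\tag{A.4}$$

Classify the indices $i=1,2,4,\dots,K$ by the value of $\lfloor\log_2(is_i)\rfloor$. Let $\mathcal J$ consist of the smallest index in each class. Any sum of numbers $is_i$ over a subset of $\mathcal J$ is at most four times its largest term.

In a class with smallest index $j$, we have $\sum is_i^2=\sum(is_i)^2/i\le8js_j^2$. By monotonicity, $\sum_{i=1}^Ks_i^2$ is at most the sum of $is_i^2$ over the powers of two. Therefore

$$W:=K^{-1}\sum_{i\in\mathcal J}is_i^2\ge V(K)/16\ge K^{-2\alpha}/16.$$

For a small $\eta\le1/4$, set $a_i:=\eta s_iK^{-\alpha}W^{-1/2}$, $i\in\mathcal J$. Then

$$a_i\le4\eta s_i,\qquad K^{-1}\sum_{i\in\mathcal J}ia_i^2=\eta^2K^{-2\alpha},\qquad a_i\le\eta.\tag{A.5}$$

*The family.* Divide $[0,1]$ into $32K$ equal cells. For each $i\in\mathcal J$, reserve $i$ groups of $M_i:=4\lceil\sqrt{K/i}\rceil$ cells, and say that they have type $i$. The groups can be taken disjoint, because $\sum iM_i\le8K/(1-2^{-1/2})<32K$. Note that $\ln M_i\ge\ell_i/2$.

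A configuration selects one cell in each group. On a selected cell of type $i$, let $g$ equal $a_i$ times the rescaled $\phi$. Let $g=0$ elsewhere. Given $X=x$, let $T=b_i$ with probability $g(x)$, where $i$ is the type of the cell containing $x$, and let $T=3/4$ otherwise. Set $p:=c_*/(1-g)$. The normalizing constant $c_*\in[3/4,1]$ is the same for all configurations.

We have $3/4\le p\le4/3$ and $1/2\le\mu\le3/4$. On a selected cell, $\mu=3/4-(3/4-b_i)g$. By (A.3) and (A.5), $\mu\in\mathcal S(\alpha,1)$ when $\eta$ is small. For $t\le1/2$, (A.4) and the property of $\mathcal J$ give

$$\mathbb P(T<t)\le\frac43\sum_{i\in\mathcal J:\,b_i<t}\frac{ia_i}{32K}\le\frac\eta6\sum_{i\in\mathcal J:\,b_i<t}\frac{is_i}K\le H(t).$$

Thus every configuration belongs to $\mathcal F(\alpha,Q,H)$.

*Testing.* The function $G=pS$ equals $c_*I(t<3/4)$, except on selected cells at times $t<b_i$. Consider two configurations that differ in one group of type $i$. Their predictor densities have $\chi^2$ divergence at most $Ca_i^2/K$. By (A.1), (A.4) and (A.5), the divergence between the laws of all the data is at most

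$$C(N+nb_i)a_i^2/K\le C\eta^2\ell_i\le(\ln M_i)/4$$

for small $\eta$. The squared distance between their regressions, restricted to that group, is at least $ca_i^2/K$.

Select the cells independently and uniformly. Apply Fano's inequality in each group, conditionally on the other selections. Each group of type $i$ contributes at least $ca_i^2/K$ to the Bayes MISE. By (A.5), the total is at least $c\eta^2K^{-2\alpha}$. ∎

**Proof of Corollary 2.1.** In case (i), minimizing over $b$ gives

$$v_K(u)\asymp u^{-2/(2\rho+1)}\big(K\ln(e/u)/n\big)^{2\rho/(2\rho+1)}.$$

Summing over $u=i/K$, we obtain

$$V(K)\asymp\begin{cases}(K/n)^{2\rho/(2\rho+1)},&\rho>1/2,\\ (K/n)^{1/2}\ln^{3/2}(eK),&\rho=1/2,\\ K^{1/(2\rho+1)}(\ln(eK)/n)^{2\rho/(2\rho+1)},&\rho<1/2.\end{cases}$$

Balancing with $K^{-2\alpha}$ proves (i).

In case (ii), $V(K)\asymp\min\{K/N,(K/n)^{2\rho/(2\rho+1)}\}$. The upper bound follows from the choice $b=0$ and from (i). The lower bound follows from $V(K)\ge v_K(1)$ and $n_b\le2\max(N,nb)$.

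In case (iii), the choice $b=1/(3\ln n)$ gives $V(K)\le CK\ln n/n$. Treating $b\ge4/\ln n$ and $b<4/\ln n$ separately gives $v_K(1)\ge\min\{n^{-1/2},K\ln n/(4n)\}$.

In case (iv), the best window is $b=1/2$, so $V(K)\asymp K(\pi_0^2+1/n)$. ∎

**Proof of Lemma 3.1.** Let $\theta:=(K\int_{U_k}p)_{k\le K}$.

*The histogram.* The average of $Y_b$ over a given set of $i$ cells is a sum of independent variables in $[0,K/(ic_0n_b)]$. Its mean is at most $1/c_0$. By Bernstein's inequality, it deviates from its mean by more than $\tau(b,i)$ with probability at most $2e^{-\lambda i\ell_i}$.

There are at most $e^{i\ell_i}$ such sets, and $i\ell_i\ge\ln(eK)$. Hence, with probability at least $1-2|\mathcal B|(eK)^{2-\lambda}$,

$$\big(\pm(Y_b-\mathbb EY_b)\big)^{[i]}\le\tau(b,i)\quad\text{for all }b\in\mathcal B,\ i\le K.\tag{A.6}$$

Work on this event. By (3.1), $\mathbb EY_b\le\theta$ entrywise, so $\theta$ is feasible.

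The map $v\mapsto v^{[i]}$ is subadditive. For any two feasible vectors $\vartheta,\vartheta'$ and any $b\in\mathcal B$,

$$(\vartheta-\vartheta')^{[i]}\le(\vartheta-Y_b)^{[i]}+\tau(b,i).$$

The left side is also at most $1/c_0$, and it dominates the $i$th largest entry of $\vartheta-\vartheta'$. Therefore $|(\vartheta-\vartheta')_+|^2\le\Phi(\vartheta)$. Using this in both directions,

$$|\hat\theta-\theta|^2\le\Phi(\hat\theta)+\Phi(\theta)\le2\Phi(\theta).$$

By (3.1) and (A.6), $(\theta-Y_b)^{[i]}\le KH(b)/i+\tau(b,i)$. So the $i$th summand of $\Phi(\theta)$ is at most

$$C\{(KH(b)/i)^2+\lambda K\ell_i/n_b\}$$

for each $b\in\mathcal B$. When $\lambda K\ell_i>n_b$, this follows from the cap $c_0^{-2}$.

For the grid, the bound extends to every $b\in[0,1/2]$. If $n_b\ge1$, rounding $b$ down at most halves $n_b$ and does not increase $H(b)$. If $n_b<1$, the cap applies. For either choice of $\mathcal B$ we conclude that

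$$|\hat\theta-\theta|^2\le C\lambda V(K).\tag{A.7}$$

*The regression.* Let $g^*$ be the Fourier sum of $\mu$ of degree $\lfloor K/(2\pi)\rfloor$. Then $\|g^*-\mu\|^2\le Q(K/2)^{-2\alpha}$ and $\|g^*-\mu\|_\infty\le CK^{1/2-\alpha}$. Thus $g^*\in\mathcal G_K$ once $K\ge K_0(\alpha,Q,c_0)$. For smaller $K$, (3.2) holds after enlarging $C_1$, because the loss is at most 4.

Apply the argument for (A.6) to the two vectors $\Psi(g^*)$ and $\Psi(1)$. Here $\lambda K\ell_i/n\le n^{-1/6}$. With probability at least $1-4(eK)^{2-\lambda}$, all their averages over $i$ cells are within $C(\lambda K\ell_i/n)^{1/2}$ of their means. It follows that

$$|\Psi(g^*)-\mathbb E\Psi(g^*)|^2\le C\lambda K/n,\qquad \min_k\Psi_k(1)\ge c_0^2/2.$$

Since $\mathbb E\Psi_k(g^*)=K\int_{U_k}p\mu/g^*$, we also have $|\mathbb E\Psi(g^*)-\theta|\le C\|g^*-\mu\|$. The definition of $\hat\mu_K$, together with (A.2) and (A.7), now gives

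$$|\Psi(\hat\mu_K)-\Psi(g^*)|^2\le4|\Psi(g^*)-\hat\theta|^2\le C\{\|g^*-\mu\|^2+\lambda V(K)\},\tag{A.8}$$

where $C$ depends only on $c_0$.

Put $q:=\hat\mu_K-g^*$. The functional $\hat A$ is integration against a nonnegative measure. By the intermediate value theorem, each closed cell contains a point $x_k$ with

$$|\Psi_k(\hat\mu_K)-\Psi_k(g^*)|=\Psi_k(1)\frac{|q(x_k)|}{\hat\mu_K(x_k)g^*(x_k)}\ge\frac{c_0^2}8|q(x_k)|.$$

Let $\bar q$ equal $q(x_k)$ on $U_k$. Then $\|q-\bar q\|\le K^{-1}\|q'\|\le\|q\|/2$, by the bound on the degree. Hence $\|q\|\le2\|\bar q\|$, and (A.8) yields (3.2). ∎

**Proof of Theorem 3.1.** The tuned set has at most $K$ elements. So (3.2) fails with probability at most $6K^{-2\alpha}$, and the loss never exceeds 4. This proves the upper bound. Theorem 2.1 supplies the lower bound. ∎

**Proof of Theorem 4.1.** With probability at least $1-Cn^{-2}$, (3.2) holds for all $K\in\mathcal K$. Since $R\ge1/(2n)$, the exceptional event is negligible.

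By (A.2) and $\lambda_{2K}\ge\lambda_K/2$, the product $K^{2\alpha}\lambda_KV(K)$ increases along $\mathcal K$. Let $K_*$ be the first element with $C_2\lambda_KV(K)>C_1K^{-2\alpha}$. It exists for large $n$. We claim that both rules have loss at most $CK_*^{-2\alpha}$. This is trivial if $K_*=1$, so assume $K_*>1$.

For Rule A, all balls with $K<K_*$ contain $\mu$. The selected point lies in the ball with index $K_*/2$, which proves the claim.

For Rule B, all balls with $K\ge K_*$ contain $\mu$. By (A.2), the loss is at most

$$C\lambda_{K_*}V(K_*)\le C\lambda_{K_*/2}V(K_*/2)\le CK_*^{-2\alpha}.$$

Monotonicity of $V$ gives $\min\{K_*^{-2\alpha},V(K_*)\}\le R$. By the definition of $K_*$,

$$K_*^{-2\alpha}\le C\lambda_{K_*}R\le CR\ln n.$$

If $R\le n^{-\delta}$, this forces $K_*\ge n^{\delta/(3\alpha)}$ for large $n$. Then $\lambda_{K_*}$ is bounded. ∎

**Proof of Theorem 4.2.** *Lower bound.* The first two terms come from Theorem 2.1. For the third, put

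$$h:=n^{-1/(\alpha_1\kappa)},\qquad g(x):=\eta h^{\alpha_1-1/2}\phi(x/h),\qquad u:=\int g,\qquad b_k:=(u/L)^{1/\rho_k}.$$

Then $\|g\|\asymp h^{\alpha_1}$ and $u\asymp h^{\alpha_1\gamma}$. Define

$$G_0(x,t):=(1-u)I(t<\tfrac12)+\big[\tfrac{1-u}2+(\tfrac32-2b_2)g(x)\big]I(\tfrac12\le t<1),$$

$$G_1:=G_0+uI(t<b_1),\qquad G_2:=G_0+g(x)I(t<b_2).$$

For large $n$, these define densities $p_k=G_k(\cdot,0)$ and survival functions $S_k=G_k/p_k$. Explicitly, $p_1=1$, $p_2=1-u+g$, and

$$\mu_1=\tfrac34(1-u)+ub_1+(\tfrac34-b_2)g,\qquad\mu_2=\tfrac34.$$

Under the $k$th pair, $\mathbb P(T<t)=uI(t>b_k)\le H_{\rho_k}(t)$ for $t\le1/2$. By (A.3), this pair belongs to $\mathcal F_k$ when $\eta$ is small.

By (A.1), the divergence between the two samples is at most $Cn(u^2b_1+\|g\|^2b_2)\le C$. Also, $\|\mu_1-\mu_2\|^2\ge ch^{2\alpha_1}=cn^{-2/\kappa}$. When the divergence is at most $C$, the two error probabilities of any test sum to at least $e^{-C}/2$ [19]. The lower bound follows.

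*Upper bound.* From half of the records, construct estimators $\tilde\mu_1,\tilde\mu_2$ that are rate optimal for $\mathcal F_1,\mathcal F_2$. Project them onto the closed convex set $\{g\in\mathcal S(\alpha_1,Q):0\le g\le1\}$, which contains $\mu$. Put

$$q:=\tilde\mu_2-\tilde\mu_1,\qquad\varepsilon:=\|q\|,\qquad\bar\mu:=(\tilde\mu_1+\tilde\mu_2)/2.$$

We may assume $\varepsilon>0$. Splitting the Fourier series at frequency $\varepsilon^{-1/\alpha_1}$ shows that $\|q\|_\infty\le C\varepsilon^{2-\gamma}$.

Let the truth belong to $\mathcal F_k$, and set $\delta:=\|\tilde\mu_k-\mu\|$. We will select one of the two estimators. Either selection has error at most $\delta+\varepsilon$, so it suffices to bound $\varepsilon$ when the wrong index is selected.

From the other half of the records, compute

$$\hat D:=\hat A(q)-\hat B_b(q\bar\mu),\qquad\hat u:=1-\hat B_b(1).$$

Condition on the first half. Put $u:=\int\beta_b\le Lb^{\rho_k}$ and $\xi:=|\hat D-\mathbb E\hat D|/\varepsilon+|\hat u-u|$. Then $\mathbb E\xi^2\le C/(nb)$. By (3.1),

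$$\mathbb E\hat D=\int pq(\mu-\bar\mu)+\int q\bar\mu\beta_b.$$

Since $\mu-\bar\mu=\mu-\tilde\mu_k+(-1)^kq/2$,

$$(-1)^k\hat D\ge c_0\varepsilon^2/2-\varepsilon\delta/c_0-C_3\varepsilon^{2-\gamma}u-\varepsilon\xi.\tag{A.9}$$

The first test selects index 2 exactly when $\hat D>0$. By (A.9), a wrong selection implies $\varepsilon\le C(\delta+u^{1/\gamma}+\xi)$. In both classes, $u\le Lb^{\rho_2}$. Choosing $b^{2\rho_2/\gamma}\asymp1/(nb)$ gives MISE at most $C(\mathbb E\delta^2+n^{-2/(2+\gamma/\rho_2)})$.

The second test selects index 2 exactly when $\hat D>0$ or $\hat u>c_0\varepsilon^\gamma/(4C_3)$.

* If $k=1$, a wrong selection implies either the preceding bound on $\varepsilon$ or $\varepsilon^\gamma\le C(u+\xi)$. Here $u\le Lb^{\rho_1}$.
* If $k=2$, a wrong selection implies $\hat D\le0$ and $u\le c_0\varepsilon^\gamma/(4C_3)+\xi$. Substitution into (A.9) gives $\varepsilon\le C(\delta+\xi^{1/\gamma}+\xi)$.

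In both cases, $\varepsilon\le C(\delta+b^{\rho_1/\gamma}+\xi^{1/\gamma}+\xi)$. Choosing $b\asymp n^{-1/(2\rho_1+1)}$ gives MISE at most $C(\mathbb E\delta^2+n^{-2/(\gamma(2+1/\rho_1))})$. The better of the two tests attains the asserted rate. ∎

**Proof of Theorem 5.1.** Set

$$J(d,Q):=\Big[\frac{nQ(\alpha+1)(2\alpha+1)}{d\alpha\pi^{2\alpha}}\Big]^{1/(2\alpha+1)}.$$

The asserted asymptotic risk equals $\alpha dJ(d,Q)/((\alpha+1)n)$.

*Upper bound.* Use a fraction $1/\ln n$ of both samples to compute the estimator of Theorem 3.1, with $H(t)=I(t>a)$ and Sobolev radius $2Q+2Q_0+1$. This pilot $\tilde\mu$ is bounded, and

$$\mathbb E\|\tilde\mu-\mu\|^2\le Cn^{-2\alpha/(2\alpha+1)}\ln n.$$

Let $n',N'$ be the remaining sample sizes. Put $\zeta(x):=(\tilde\mu(x)-a)/(N'/n'+\int_0^af(t|x)dt)$. Estimate the $j$th Fourier coefficient of $\mu-\mu_0$ from the remaining data by

$$\hat\theta_j:=\int(\tilde\mu-\mu_0)\varphi_j+\frac1{n'}\sum_l\frac{\Delta_l'\varphi_j(X_l)}{p_0(X_l)}\Big[\frac{I(Z_l\ge a)}{f(Z_l|X_l)}-\zeta(X_l)I(Z_l<a)\Big]-\frac1{n'}\sum_l\frac{\zeta\varphi_j}{p_0}(X_l^*).$$

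Given the pilot, its bias is the $j$th coefficient of $(\mu-\tilde\mu)(p/p_0-1)$. The expected squared norm of this function is $o(n^{-2\alpha/(2\alpha+1)})$.

The two indicators have disjoint supports, and the two samples are independent. So the expected conditional variance is at most $n^{-1}(\int\varphi_j^2D/p_0+o(1))$, uniformly in $j$ and over $\mathcal F_n$. The integral tends to $d$ as $j\to\infty$.

With $J=J(d,Q)$, the estimator $\mu_0+\sum_{j\le J}(1-(j/J)^\alpha)\hat\theta_j\varphi_j$ therefore has MISE at most

$$\Big[\frac Q{(\pi J)^{2\alpha}}+\frac{dJ}n\,\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}\Big](1+o(1))=\frac{\alpha dJ}{(\alpha+1)n}(1+o(1)).$$

*Lower bound.* Fix a small $\epsilon>0$. For functions $u(x)$ and $h(x,t)$ with $\int_a^1h\,dt=1$, define

$$\iota(x):=p_0\Big[wu^2+\int_a^1fS_0\,(u+h/S_0)^2dt\Big].$$

The choice

$$u=-\frac{\mu_0-a}{wD},\qquad h=\frac{S_0}D\Big(\frac1f+\frac{\mu_0-a}w\Big)$$

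gives $\iota=p_0/D$. Cut off and mollify $h$ in $t$, and renormalize it. This makes $h$ smooth in $t$ with compact support in $(a,1)$, while changing $\iota$ uniformly by as little as we wish. We can then choose a positive cosine polynomial $\sigma$ with $\sigma^2\iota\le1$ and $\bar d:=\int\sigma^2\ge(1-\epsilon)d$.

Let $J:=J(\bar d,(1-\epsilon)Q)$ and

$$g:=\sigma\sum_{\epsilon J\le j<J}\theta_j\varphi_j,\qquad p_g:=p_0\Big(1+ug-\int p_0ug\Big),\qquad S_g:=S_0+gh.$$

Take $\theta_j=t_j\xi_j$, where $t_j^2:=((J/j)^\alpha-1)/n$. The $\xi_j$ are independent with a common smooth compactly supported density. It has mean zero, variance at most 1 and Fisher information at most $1+\epsilon$.

We have $\|g\|_\infty\le CJn^{-1/2}\le Cn^{-1/6}$. For large $n$, $p_g$ is a density, $S_g$ is a survival function with regression $\mu_0+g$, and both are within $1/\ln n$ of their anchors.

The Sobolev functional $\sum_k[1+(\pi k)^{2\alpha}]g_k^2$ has prior mean at most

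$$(1+o(1))\,\bar d\sum_jt_j^2(\pi j)^{2\alpha}\le(1-\epsilon+o(1))Q.$$

Since $\sigma$ has fixed degree, changing one $\xi_j$ changes this functional by at most $CJ^{2\alpha}/n\le C/J$. By the bounded differences inequality [2], $(p_g,S_g)\notin\mathcal F_n$ with prior probability at most $e^{-cJ}$. Estimators may be truncated to $[0,1]$, so this event is negligible.

Consider a direction $\dot g=\sigma\sum_jz_j\varphi_j$ with $\sum z_j^2=1$. Only frequencies $j\ge\epsilon J$ occur. Hence $\int\dot g\psi=o(1)$ for every fixed bounded $\psi$, uniformly in $z$. The derivatives of the centering term in $p_g$ and of the refusal probability are therefore $o(1)$. The refusal probability is bounded away from zero.

Adding the contributions of the sales and of the extra sample, the Fisher information in this direction is

$$n\Big[\int\dot g^2\iota+o(1)\Big]\le(1+\epsilon)n.$$

Apply the van Trees inequality to $g(x)$ and integrate over $x$. Since $\int\sigma^2\varphi_j^2=\bar d$ for large $j$, the Bayes MISE is at least

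$$\frac{\bar d}{1+\epsilon}\sum_{\epsilon J\le j<J}\frac1{n+t_j^{-2}}=\frac{\bar d}{(1+\epsilon)n}\sum_{\epsilon J\le j<J}\big(1-(j/J)^\alpha\big)\ge\frac{\bar dJ}{(1+\epsilon)n}\Big(\frac\alpha{\alpha+1}-\epsilon-o(1)\Big).$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

## References

[1] Abramovich, F., Benjamini, Y., Donoho, D. and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34: 584–653.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[3] Buckland, S., Anderson, D., Burnham, K., Laake, J., Borchers, D. and Thomas, L. (2001). *Introduction to Distance Sampling.* Oxford University Press.

[4] Cai, T. and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32: 552–576.

[5] Chen, S. X. (1996). Studying school size effects in line transect sampling using the kernel method. *Biometrics*, 52: 1283–1294.

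[6] Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87: 376–382.

[7] Donoho, D. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16: 1390–1420.

[8] Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99: 277–303.

[9] Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Annals of Statistics*, 49: 568–589.

[10] Efromovich, S. Nonparametric regression for current status censored response. *Electronic Journal of Statistics.*

[11] Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1: 59–79.

[12] Hu, X. J. and Lawless, J. (1996). Estimation from truncated lifetime data with supplementary information on covariates and censoring times. *Biometrika*, 83: 747–761.

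[13] Keiding, N., Kvist, K., Hartvig, H., Tvede, M. and Juul, S. (2002). Estimating time to pregnancy from current durations in a cross-sectional sample. *Biostatistics*, 3: 565–578.

[14] Kulikov, V. and Lopuhaä, H. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Annals of Statistics*, 34: 742–768.

[15] Lancaster, T. and Imbens, G. (1996). Case-control studies with contaminated controls. *Journal of Econometrics*, 71: 145–160.

[16] Lepski, O. (1991). Asymptotically minimax adaptive estimation I: Upper bounds. *Theory of Probability and Its Applications*, 36: 682–697.

[17] Lewbel, A., McFadden, D. and Linton, O. (2011). Estimating features of a distribution from binomial data. *Journal of Econometrics*, 162: 170–188.

[18] Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16: 120–133.

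[19] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

[20] Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica*, 3: 501–515.
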